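\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\calP}{\mathcal P}
\newcommand{\calM}{\mathcal M}
\newcommand{\calL}{\mathcal L}
\newcommand{\calG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\jx}{\langle\xi\rangle}

\title{Fluctuations of a Finite State Many Player Game\\ with Lipschitz Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Nash equilibrium of a symmetric $n$-player game in continuous time with finitely many states. The Hamiltonian, its minimizer, the terminal cost, and the solution of the master equation are assumed only to be Lipschitz. For almost every initial distribution, we show that the fluctuations of the empirical measure converge to the solution of a linear stochastic differential equation, provided they converge at time zero. If the transition rates are bounded away from zero, or if the game is monotone and the initial distribution charges every state, we identify all limit points, with no exceptional set. They are diffusions whose drift comes from a second-order equation, which also gives the $n^{-1/2}$ term of the value function. Two-state examples show that the limit can be non-Gaussian and that it can fail to exist. Finally, we verify the Lipschitz assumptions on any horizon for separable, Lipschitz, monotone costs that are strongly convex in the rates.

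\medskip
\noindent{\bf Keywords:} Mean field games, master equation, Lipschitz solutions, non-Gaussian fluctuations, Markov chains.
\end{abstract}

\noindent{\bf AMS Classification:} 91A16, 91A06, 60F17, 60J27, 49N80.

\section{Introduction}

This paper concerns a game in which $n$ players move on a finite set over a finite horizon. Each player selects its jump rates and pays a cost that depends on the empirical distribution of the others. We determine the behavior of the equilibrium on the scale $n^{-1/2}$ around its mean field limit, without differentiating the data or the solution of the master equation. The known central limit theorem survives for almost every initial distribution. At the remaining ones it can be false, and under nondegeneracy or monotonicity we find what replaces it.

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and Huang, Malham\'e, and Caines \cite{HMC}. For diffusion games, Cardaliaguet, Delarue, Lasry, and Lions \cite{CDLL} proved the convergence of feedback equilibria by means of a classical solution of the master equation. Delarue, Lacker, and Ramanan \cite{DLR} used such a solution to obtain a central limit theorem, and with more derivatives Arnese and Lacker \cite{AL} obtained sharp propagation of chaos. Convergence is also known without a classical solution, see Lacker \cite{La} and Mou and Zhang \cite{MZ}, but these works do not identify fluctuations.

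The finite state model is due to Gomes, Mohr, and Souza \cite{GMS}, who proved convergence on short horizons. The works closest to ours are those of Bayraktar and Cohen \cite{BC} and Cecchin and Pelino \cite{CP}. They show on any horizon that the value function $V^n$ is within $O(n^{-1})$ of the solution $U$ of the master equation, and that the fluctuations of the empirical measure solve a linear equation in the limit. Both require a regular $U$ and rates bounded away from zero. In the fluctuation theorem of \cite[Section 2.5]{BC}, both $U$ and the minimizer $a^*$ of the Hamiltonian have Lipschitz gradients. These hypotheses exclude even the cost $\frac12\|a\|^2$ on nonnegative rates, whose minimizer $a^*_z=(-p_z)^+$ has a corner and vanishes on a half-space. Lipschitz solutions of master equations were studied by Bertucci, Lasry, and Lions \cite{BLL}. We know of no fluctuation theorem for Nash equilibria with data of that regularity.

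We prove three theorems. They all assume that $a^*$, the Hamiltonian, the terminal cost, and $U$ are Lipschitz.

Theorem \ref{T1} gives the term of order $n^{-1/2}$ in $V^n$ near the mean field flow. It requires that the flow lie inside the simplex at positive times, and that the noise be nondegenerate or the game monotone. Magnify the data by $\sqrt n$ around the flow. Along every subsequence on which the magnified data converge, the term in question solves a second-order system, which we call the \emph{tangent master equation}. No subsequence is needed when the data have one-sided directional derivatives.

Theorem \ref{T2} shows that $V^n-U=o(n^{-1/2})$ near the flow whenever $U$ is asymptotically affine along it. This holds for almost every initial distribution. For an interior flow with nondegenerate noise the condition is also necessary.

Theorem \ref{T3} is our main result. Its first part extends the fluctuation theorem of \cite{BC}. It gives the same linear limit when $U$ and the mean field drift are differentiable along the flow at almost every time, and hence for almost every initial distribution. This part needs neither monotonicity nor a lower bound on the rates. Its second part identifies all limit points of the fluctuations under the hypotheses of Theorem \ref{T1}. Example \ref{E1} shows that the exceptional set in the first part can be nonempty, with a quadratic running cost and a linear terminal cost. Example \ref{E2} shows that subsequences cannot be avoided in the second part.

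We now comment on the proofs. The method of \cite{BC,CP,DLR} replaces the equilibrium by the system in which all players use the feedback computed from $U$. For Lipschitz data this step is not available. The difference $V^n-U$ can be as large as the fluctuations, because the players anticipate that the empirical measure will cross the corners of the data. We work instead with $V^n$ itself, through a weighted maximum principle that needs a Lipschitz bound only on the comparison function. It is a discrete relative of the stability estimate in \cite[Proposition 1.12]{BLL}. Applied to a mollification of $U$, it gives a preliminary bound of order $n^{-1/2}$; mollification is used for a similar purpose by Carmona and Wang \cite{CW}. This bound makes a quadratic weight admissible, which localizes the problem to the fluctuation scale. The magnified data converge only weakly in time, and we handle this with a corrector in the spirit of Evans \cite{Ev}.

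The tangent equation is solved by continuation from an a priori gradient bound, as in Delarue \cite{De}. In the monotone case the bound comes from the duality argument of \cite{LL,PWu}. In the nondegenerate case the $n$-player game supplies a Lipschitz bound at large distances, and reflection coupling \cite{LR,PW} carries it to small distances. For uncontrolled chains with nonsmooth rates, nonlinear diffusion limits were found by Mandelbaum, Massey, and Reiman \cite{MMR}. Their drift is a directional derivative of the fluid drift. Example \ref{E1} shows that this rule fails for games.

Section \ref{S2} presents the game and proves the three theorems. Section \ref{S3} gives conditions on the costs under which they apply, followed by the examples. Three technical lemmas are proved in the Appendix.

\subsection{Notation}
Fix $d\ge2$ and let $[d]=\{1,\dots,d\}$. Let $\calP\subset\R^d$ be the probability simplex, $\calP^k=\calP\cap k^{-1}\mathbb Z^d$, and $\calM=\{\xi\in\R^d:\sum_x\xi_x=0\}$. Interiors and Lebesgue measure on $\calP$ are relative to its affine hull, and $D$ denotes differentiation along $\calM$. With $(e_x)$ the standard basis, put $e_{yz}=e_z-e_y$. Sums $\sum_{y\ne z}$ run over ordered pairs.

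Functions of the state $x\in[d]$ are identified with vectors, and $\Delta_xv=(v_y-v_x)_{y\in[d]}$. We write $\|\cdot\|$ for the Euclidean norm, $|v|=\max_x|v_x|$, and $\jx=(1+\|\xi\|^2)^{1/2}$. When two arguments are compared, $\delta$ denotes the difference of the corresponding values. The symbol $\Rightarrow$ denotes convergence in law, for processes in the Skorokhod topology. Constants $C$ do not depend on $n$ and may change between occurrences.

\section{The $n$-player game and its limits}\label{S2}

\subsection{The stochastic model}
Fix $T>0$, let $n\ge2$, and put $N=n-1$. For each $x\in[d]$ let $\A_x\subset[0,\infty)^{[d]\setminus\{x\}}$ be nonempty and closed. A player at $x$ who selects $a\in\A_x$ jumps to $z\ne x$ at rate $a_z$. A strategy selects $a$ as a bounded measurable function of time and of all the positions $X^{n,1},\dots,X^{n,n}$. Set
\[
\mu^{n,i}(t)=\frac1N\sum_{j\ne i}e_{X^{n,j}(t)},\qquad \mu^n(t)=\frac1n\sum_{j=1}^ne_{X^{n,j}(t)}.
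\]
Player $i$, whose rates are $a^i(t)$, minimizes
\[
\E\Big[\int_0^Tf(X^{n,i}(t),\mu^{n,i}(t),a^i(t))\,dt+g(X^{n,i}(T),\mu^{n,i}(T))\Big],
\]
where $f$ and $g$ are measurable.

\subsection{The HJB system}
For $a\in\A_x$ and $p\in\R^d$ write $a\cdot p=\sum_{z\ne x}a_zp_z$, and let
\[
H(x,\eta,p)=\inf_{a\in\A_x}\{f(x,\eta,a)+a\cdot p\}.
\]
\begin{assumption}\label{A1}
The infimum is attained at a unique point $a^*(x,\eta,p)$. The functions $a^*$ and $H$ are Lipschitz in $(\eta,p)$ on bounded sets, and $g$ is Lipschitz in $\eta$.
\end{assumption}

For $\eta\in\calP$ and $v\in\R^d$ define
\[
\la_{yz}(\eta,v)=\eta_ya^*_z(y,\eta,\Delta_yv),\qquad
b(\eta,v)=\sum_{y\ne z}\la_{yz}(\eta,v)e_{yz},\qquad
F_x(\eta,v)=H(x,\eta,\Delta_xv).
\]
For $\Phi:[0,T]\times\calP^N\to\R^d$ and a scalar function $w$ on the same set, define
\begin{align*}
\la^x_{yz}[\Phi](t,\eta)&=\eta_y\,a^*_z\big(y,\eta+\tfrac1Ne_{yx},\Delta_y\Phi(t,\eta+\tfrac1Ne_{yx})\big),\\
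\calL^x[\Phi]w(t,\eta)&=N\sum_{y\ne z}\la^x_{yz}[\Phi](t,\eta)\big(w(t,\eta+\tfrac1Ne_{yz})-w(t,\eta)\big),\\
R^n_x[\Phi]&=\partial_t\Phi_x+\calL^x[\Phi]\Phi_x+F_x(\eta,\Phi).
\end{align*}
Terms with $\eta_y=0$ are understood to be zero. The Hamilton--Jacobi--Bellman (HJB) system of the game is
\begin{equation}\tag{HJB}
R^n[V^n]=0,\qquad V^n(T,\eta)=g(\eta).
\end{equation}
This is a finite system of locally Lipschitz ordinary differential equations. Where $V^n_x(t,\eta)$ is maximal in $(x,\eta)$, the jump term is nonpositive and $F_x(\eta,V^n)\le F_x(\eta,0)$. The reverse holds at a minimum. So the solution exists on $[0,T]$, is unique, and satisfies
\begin{equation}\label{bd}
|V^n|\le\sup|g|+T\sup|F(\cdot,0)|.
\end{equation}
By the usual verification argument \cite{GMS,CP}, the feedback $a^*(x,\mu^{n,i},\Delta_xV^n(t,\mu^{n,i}))$, used by player $i$ when at $x$, is a Nash equilibrium with value function $V^n$. From now on the players follow this equilibrium.

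\subsection{The master equation and its tangent equation}
Write $R[\Phi]=\partial_t\Phi+D\Phi\,b(\eta,\Phi)+F(\eta,\Phi)$. The master equation is
\begin{equation}\tag{ME}\label{ME}
R[U]=0,\qquad U(T,\eta)=g(\eta).
\end{equation}
\begin{assumption}\label{A2}
There is a Lipschitz function $U:[0,T]\times\calP\to\R^d$ such that $U(T,\cdot)=g$ and $R[U]=0$ almost everywhere.
\end{assumption}

Let $m$ solve $\dot m=b(m,U(t,m))$ with $m(t_0)=\eta$. This is a Kolmogorov equation, so $m$ stays in $\calP$. By Gr\"onwall's inequality, the map $\eta\mapsto m(t)$ is bi-Lipschitz onto its image, so preimages of null sets are null. Fubini's theorem gives, for every null set $\mathcal N\subset[0,T]\times\calP$,
\begin{equation}\label{null}
\text{for a.e. }\eta,\quad (t,m(t))\notin\mathcal N\ \text{ for a.e. }t\in[t_0,T].
\end{equation}
By Rademacher's theorem and the chain rule, $m$ and $v(t)=U(t,m(t))$ therefore solve the MFG system
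\begin{equation}\label{MFG}
\dot m=b(m,v),\qquad-\dot v=F(m,v),\qquad m(t_0)=\eta,\quad v(T)=g(m(T))
\end{equation}
for almost every $\eta$. By continuity they do so for every $\eta$.

Fix $\mu_0\in\calP$, and let $(\mu,u)$ be this solution with $t_0=0$ and $\eta=\mu_0$. Whenever $(t,\eta)$ and $\xi$ occur in the same formula, they are related by
\[
\xi=\sqrt n\,(\eta-\mu(t)).
\]
Put $\bar\la_{yz}(t)=\la_{yz}(\mu(t),u(t))$ and
\[
\Sigma^2(t)=\sum_{y\ne z}\bar\la_{yz}(t)e_{yz}e_{yz}^\top,\qquad
\calG_tZ=\frac12\sum_{y\ne z}\bar\la_{yz}(t)D^2Z[e_{yz},e_{yz}].
\]
Let $G$ be a continuous Gaussian martingale in $\calM$, started at $0$, with covariance $\int_0^t\Sigma^2(s)ds$.

Let $\pi$ be the Euclidean projection onto $\calP$. For $\xi\in\calM$ and $v\in\R^d$, the magnified data are
\begin{align*}
b^n(t,\xi,v)&=\sqrt n\,\big[b\big(\pi(\mu(t)+\xi/\sqrt n),u(t)+v/\sqrt n\big)-b(\mu(t),u(t))\big],\\
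F^n(t,\xi,v)&=\sqrt n\,\big[F\big(\pi(\mu(t)+\xi/\sqrt n),u(t)+v/\sqrt n\big)-F(\mu(t),u(t))\big],\\
g^n(\xi)&=\sqrt n\,\big[g\big(\pi(\mu(T)+\xi/\sqrt n)\big)-g(\mu(T))\big].
\end{align*}
They vanish at the origin. For each $L$ they are Lipschitz in $(\xi,v)$ on $\{|v|\le L\sqrt n\}$, uniformly in $t$ and $n$.

Let $\hat b,\hat F,\hat g$ be measurable, vanish at the origin, and be Lipschitz in $(\xi,v)$ uniformly in $t$. We call $(\hat b,\hat F,\hat g)$ the \emph{tangent} along a subsequence if, along it,
\begin{equation}\label{tan}
g^n(\xi)\to\hat g(\xi),\qquad\int_0^t(b^n,F^n)(s,\xi,v)\,ds\to\int_0^t(\hat b,\hat F)(s,\xi,v)\,ds\qquad\text{for all }t,\xi,v.
\end{equation}
Every subsequence has a further subsequence with a tangent. Indeed, extract limits of $g^n$, and weak-$*$ limits of $(b^n,F^n)$ in $L^\infty(0,T)$, at a countable dense set of points $(\xi,v)$. The Lipschitz inequalities pass to the limit outside one null set of times, and the limits extend by continuity.

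Suppose that $\mu(t)$ is interior for $t>0$ and that $a^*,H,g$ have one-sided directional derivatives. Then \eqref{tan} holds along the whole sequence by dominated convergence, and the tangent consists of the directional derivatives of $b,F,g$.

The \emph{tangent master equation} is the following system on $[0,T]\times\calM$:
\begin{equation}\tag{TME}\label{TME}
\partial_t\hat U+\calG_t\hat U+D\hat U\,\hat b(t,\xi,\hat U)+\hat F(t,\xi,\hat U)=0,\qquad\hat U(T,\cdot)=\hat g.
\end{equation}
Following \cite{BLL}, we understand it through its Feynman--Kac formula. A \emph{solution on $[\tau,T]$} is a continuous function $\hat U:[\tau,T]\times\calM\to\R^d$, Lipschitz in $\xi$ uniformly in $t$, such that
\begin{equation}\label{FK}
\hat U(t,\xi)=\E\Big[\hat g(\psi(T))+\int_t^T\hat F\big(s,\psi(s),\hat U(s,\psi(s))\big)ds\Big]
\end{equation}
for all $(t,\xi)$, where $\psi(t)=\xi$ and
\begin{equation}\label{SDE}
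d\psi(s)=\hat b\big(s,\psi(s),\hat U(s,\psi(s))\big)ds+dG(s).
\end{equation}

\subsection{Convergence of the value functions}
The next assumption is used to solve \eqref{TME} on the whole horizon. The statements about almost every $\mu_0$ do not need it.

\begin{assumption}\label{A3}
The point $\mu(t)$ is interior to $\calP$ for every $t\in(0,T]$, and one of the following holds.
\begin{enumerate}
\item[(a)] (nondegeneracy) There is $c>0$ with $\xi\cdot\Sigma^2(t)\xi\ge c\|\xi\|^2$ for all $t\in[0,T]$ and $\xi\in\calM$.
\item[(b)] (monotonicity) For each $L$ there is $C$ such that, for any two points of $\calP\times[-L,L]^d$,
\begin{equation}\label{mon}
\delta g\cdot\delta\eta\ge0,\qquad\Gamma:=\delta F\cdot\delta\eta-\delta b\cdot\delta v\ge0,\qquad\|\delta b\|^2\le C(\|\delta\eta\|^2+\Gamma).
\end{equation}
\end{enumerate}
\end{assumption}

\begin{remark}\label{R1}
i. Since $\dot\mu_x\ge-C\mu_x$, the flow is interior if $\mu_0$ is. If all optimal rates are at least $c>0$, then Assumption \ref{A3} holds with (a) for every $\mu_0\in\calP$. Indeed, in that case $\dot\mu_x\ge c-C\mu_x$ and
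\[
\xi\cdot\Sigma^2\xi\ge c\sum_y\mu_y\sum_z(\xi_z-\xi_y)^2\ge c\|\xi\|^2.
\]
Condition (b) is verified in Section \ref{S3}.

ii. The standing hypotheses of \cite[Sections 2.2 and 2.4]{BC} imply Assumptions \ref{A1}--\ref{A3}. They include the lower bound on the rates and the Lipschitz continuity of $a^*$ and of $DU(t,\cdot)$. To see that $H$ is Lipschitz in $\eta$, note that $H(x,\eta,p)-H(x,\eta,0)=\int_0^1a^*(x,\eta,sp)\cdot p\,ds$ is locally Lipschitz. Integrating \eqref{ME} over $[0,T]$ then shows that $H(x,\cdot,0)$ is Lipschitz. The equation also bounds $\partial_tU$.
\end{remark}

In the next two theorems the suprema are over $(t,\eta)\in[0,T]\times\calP^N$.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold, and consider a subsequence with tangent $(\hat b,\hat F,\hat g)$. Then \eqref{TME} has a unique solution $\hat U$ on $[0,T]$, and along the subsequence
\begin{equation}\label{exp}
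\sup_{t,\eta}\ \jx^{-2}\,\big|\sqrt n\,(V^n(t,\eta)-u(t))-\hat U(t,\xi)\big|\longrightarrow0.
\end{equation}
\end{theorem}

To measure the distance of $U$ from affine functions, put
\[
\omega(t,\eta,r)=\inf_{\ell\text{ affine}}\ \sup\{|U(t,\eta')-\ell(\eta')|:\eta'\in\calP,\ \|\eta'-\eta\|\le r\}.
\]
We say that $U$ is \emph{flat} at $(t,\eta)$ if $\omega(t,\eta,r)=o(r)$ as $r\downarrow0$. Differentiability of $U(t,\cdot)$ at $\eta$ implies flatness. At boundary points, differentiability is understood relative to $\calP$.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. If $U$ is flat at $(t,\mu(t))$ for almost every $t$, then
\begin{equation}\label{small}
\sup_{t,\eta}\ \jx^{-2}\sqrt n\,|V^n(t,\eta)-U(t,\eta)|\longrightarrow0.
\end{equation}
This is the case for almost every $\mu_0$. Conversely, if Assumption \ref{A3} holds with (a), then \eqref{small} implies that $U$ is flat at $(t,\mu(t))$ for every $t\in(0,T]$.
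\end{theorem}

The proofs rest on a comparison lemma and a preliminary bound. Assumptions \ref{A1} and \ref{A2} are in force for the rest of this section. For a function $w$ on $[0,T]\times\calP^N$, let $w^\sharp(t,\eta)$ be the maximum of $w(t,\cdot)$ over $\eta$ and its neighbors $\eta+e_{yz}/N\in\calP^N$.

\begin{lemma}\label{L1}
Let $\Phi:[\tau,T]\times\calP^N\to\R^d$ and $w:[\tau,T]\times\calP^N\to(0,\infty)$ be absolutely continuous in $t$. Suppose that $|\Phi|\le L$, that $\Phi$ is $L$-Lipschitz in $\eta$, and that
\begin{equation}\label{wt}
w^\sharp\le Lw,\qquad\partial_tw+\calL^x[V^n]w\le Lw\quad\text{for all }x\in[d].
\end{equation}
If $|R^n[\Phi]|\le\gamma(t)w$ for almost every $t$, and $|\Phi(T,\cdot)-g|\le\gamma_0w(T,\cdot)$, then
\[
|V^n-\Phi|\le C_L\Big(\gamma_0+\int_\tau^T\gamma(t)\,dt\Big)w.
\]
The constant $C_L$ depends only on $L$ and the data of the game.
\end{lemma}

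\begin{proof}
The difference $W=V^n-\Phi$ satisfies
\[
-\partial_tW_x=\calL^x[V^n]W_x+(\calL^x[V^n]-\calL^x[\Phi])\Phi_x+\big(F_x(\eta,V^n)-F_x(\eta,\Phi)\big)+R^n_x[\Phi].
\]
The increments of $\Phi$ between neighbors are $O(L/N)$. By Assumption \ref{A1} and \eqref{bd}, the second and third terms are therefore bounded in absolute value by $C|W|^\sharp$.

Let $\theta(t)$ be the maximum of $\sigma W_x(t,\eta)/w(t,\eta)$ over $x$, $\eta$, and $\sigma=\pm1$. As a maximum of finitely many absolutely continuous functions, $\theta$ is absolutely continuous. At almost every $t$, its derivative equals that of any function attaining the maximum. At a maximizer, $\sigma W_x=\theta w$, while $|W|\le\theta w$ everywhere. Hence $\sigma\calL^x[V^n]W_x\le\theta\calL^x[V^n]w$ there, and
\[
-w\dot\theta=-\sigma\partial_tW_x+\theta\,\partial_tw\le\theta\big(\partial_tw+\calL^x[V^n]w+Cw^\sharp\big)+\gamma w\le(C\theta+\gamma)w.
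\]
Since $\theta(T)\le\gamma_0$, Gr\"onwall's inequality finishes the proof.
\end{proof}

Suppose that $\Phi(t,\cdot)$ is $C^2$ on $\calP$, bounded by $L$, and $L$-Lipschitz. Then $\la^x_{yz}[\Phi]=\la_{yz}(\eta,\Phi)+O(1/n)$, and Taylor's formula gives
\begin{equation}\label{Tay}
R^n[\Phi]=R[\Phi]+\frac1N\sum_{y\ne z}\la_{yz}(\eta,\Phi)\int_0^1(1-s)D^2\Phi(t,\eta+\tfrac sNe_{yz})[e_{yz},e_{yz}]\,ds+O(1/n).
\end{equation}
The last term depends on $\Phi$ only through $L$.

Let $\chi$ be a smooth probability density with compact support in the interior of $\calP$. For $r\in(0,1/2]$ set
\[
U_r(t,\eta)=\int U(t,(1-r)\eta+r\zeta)\chi(\zeta)\,d\zeta.
\]
These functions are bounded and Lipschitz uniformly in $r$, and they are smooth in $\eta$. Moreover,
\begin{equation}\label{mol}
|U_r-U|\le Cr,\qquad|R[U_r]|\le Cr,\qquad\|D^2U_r(t,\eta)\|\le Cr^{-2}\omega(t,\eta,2r)\le C/r,
\end{equation}
where the middle bound holds for each $\eta$ and almost every $t$. To obtain it, average \eqref{ME} over the points $(1-r)\eta+r\zeta$. At these points $b(\cdot,U)$ and $F(\cdot,U)$ differ by $O(r)$ from $b(\eta,U_r)$ and $F(\eta,U_r)$, and $DU$ is bounded. For the last bound, subtract an affine function from $U(t,\cdot)$, change variables, and let both derivatives fall on $\chi$.

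\begin{proposition}\label{P1}
We have $|V^n-U|\le C/\sqrt n$ on $[0,T]\times\calP^N$. The weight $w=\jx^2$ satisfies \eqref{wt} with a constant independent of $n$.
\end{proposition}

\begin{proof}
For $r=1/(2\sqrt n)$, \eqref{Tay} and \eqref{mol} give $|R^n[U_r]|\le C/\sqrt n$. Lemma \ref{L1} with $w=1$ proves the first claim. Consequently,
\begin{equation}\label{lin}
|V^n(t,\eta)-u(t)|+|\la^x_{yz}[V^n](t,\eta)-\bar\la_{yz}(t)|\le C\jx/\sqrt n.
\end{equation}
For $w=1+n\|\eta-\mu(t)\|^2$, the identity $\dot\mu=\sum_{y\ne z}\bar\la_{yz}e_{yz}$ yields
\[
\partial_tw+\calL^x[V^n]w=2\sqrt n\sum_{y\ne z}\big(\la^x_{yz}[V^n]-\bar\la_{yz}\big)\,\xi\cdot e_{yz}+\frac{2n}N\sum_{y\ne z}\la^x_{yz}[V^n]\le Cw.
\]
The bound $w^\sharp\le Cw$ holds because $\xi$ changes by $O(n^{-1/2})$ between neighbors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
All limits are taken along the given subsequence.

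\medskip\noindent{\bf Convergence.} Let $\hat U$ be a solution on some interval $[\tau,T]$. We prove \eqref{exp} with $t$ restricted to this interval. In this step, constants may depend on $\hat U$. They do not depend on $\eps\in(0,1)$ unless this is indicated.

Let $\hat U_\eps$ be the mollification of $\hat U$ in $\xi$ at scale $\eps$. Then $|\hat U_\eps-\hat U|\le C\eps$ and $\|D\hat U_\eps\|\le C$, and the second and third derivatives are bounded for each $\eps$. By Lemma \ref{LA2}(ii), for almost every $t$ and every $\xi$,
\begin{equation}\label{app}
\big|\partial_t\hat U_\eps+\calG_t\hat U_\eps+D\hat U_\eps\,\hat b(t,\xi,\hat U_\eps)+\hat F(t,\xi,\hat U_\eps)\big|\le C\eps.
\end{equation}
Replacing the tangent by the magnified data creates the error
\[
\rho^n(t,\xi)=D\hat U_\eps\,(b^n-\hat b)(t,\xi,\hat U_\eps)+(F^n-\hat F)(t,\xi,\hat U_\eps).
\]
For $\|\xi\|\le2\sqrt n$, which covers all $\eta\in\calP$, we have $|\rho^n|\le C\jx$. On the ball $\|\xi\|\le1+1/\eps$, the function $\rho^n(t,\cdot)$ has a Lipschitz constant $C_\eps\ge1$ independent of $n$ and $t$.

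Choose finitely many points $\xi_j$ with $\|\xi_j\|\le1/\eps$, and smooth functions $\chi_j\ge0$ supported within distance $\eps/C_\eps$ of $\xi_j$. Do this so that $\sum_j\chi_j\le1$, with equality on $\|\xi\|\le1/\eps$. Define the corrector
\[
c^n(t,\xi)=\sum_j\chi_j(\xi)\int_t^T\rho^n(s,\xi_j)\,ds.
\]
For fixed $\eps$, Lemma \ref{LA1} shows that $c^n$ and its first three $\xi$-derivatives tend to zero uniformly. Also, for $\|\xi\|\le2\sqrt n$,
\begin{equation}\label{cor}
|\rho^n+\partial_tc^n|\le\eps+C\jx\mathbf 1_{\{\|\xi\|>1/\eps\}}\le C\eps\jx^2.
\end{equation}

Set $Z=\hat U_\eps+c^n$ and $\Phi(t,\eta)=u(t)+n^{-1/2}Z(t,\xi)$. For $n$ large, depending on $\eps$, the function $\Phi$ is bounded and Lipschitz in $\eta$, with constants independent of $n$ and $\eps$. By \eqref{int}, $\partial_tZ$ is locally bounded and locally Lipschitz in $\xi$, uniformly in $t$. So $\Phi$ is absolutely continuous in $t$ and the chain rule applies. Using \eqref{MFG},
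\[
\sqrt n\,R[\Phi]=\partial_tZ+DZ\,b^n(t,\xi,Z)+F^n(t,\xi,Z).
\]
Furthermore, $D^2\Phi=\sqrt nD^2Z$ and $\la_{yz}(\eta,\Phi)=\bar\la_{yz}+O(\jx/\sqrt n)$. Insert these relations in \eqref{Tay}, and replace $Z$ by $\hat U_\eps$ everywhere except in the time derivative. This gives
\[
\sqrt n\,R^n[\Phi]=\partial_t\hat U_\eps+\partial_tc^n+\calG_t\hat U_\eps+D\hat U_\eps\,b^n(t,\xi,\hat U_\eps)+F^n(t,\xi,\hat U_\eps)+o(1)\jx,
\]
where $o(1)$ is uniform in $(t,\eta)$ for fixed $\eps$. By \eqref{app} and \eqref{cor}, $\sqrt n\,|R^n[\Phi]|\le C\eps\jx^2$ for large $n$.

The functions $g^n$ are uniformly Lipschitz and converge pointwise, so $\sup_\xi\jx^{-2}|g^n-\hat g|\to0$. Hence also $\sqrt n\,|\Phi(T,\eta)-g(\eta)|\le C\eps\jx^2$ for large $n$. Lemma \ref{L1} with $w=\jx^2$ shows that the upper limit of the supremum in \eqref{exp} is at most $C\eps$. Letting $\eps\downarrow0$ proves the claim.

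\medskip\noindent{\bf Uniqueness and a bound at large distances.} For $t>0$ the point $\mu(t)$ is interior, so every point of $\calM$ is a limit of points of $\sqrt n(\calP^N-\mu(t))$. Thus \eqref{exp} determines $\hat U$ at positive times, and by continuity at time zero. Together with Proposition \ref{P1} and the Lipschitz continuity of $U$, it also gives
\begin{equation}\label{large}
|\hat U(t,0)|\le C_0,\qquad|\hat U(t,\xi)-\hat U(t,\xi')|\le C_0(1+\|\xi-\xi'\|).
\end{equation}
Here $C_0$ does not depend on $\tau$ or on the Lipschitz constant of $\hat U$. The same is true of all constants in the next two steps.

\medskip\noindent{\bf Lipschitz bound under (a).} Realize $G$ as $\sqrt cB+G'$. Here $B$ is a standard Brownian motion in $\calM$, and $G'$ is an independent Gaussian martingale with covariance rate $\Sigma^2-cI$ on $\calM$. Start two solutions $\psi,\psi'$ of \eqref{SDE} at time $t$ from $\xi\ne\xi'$, and put $r=\|\psi-\psi'\|$ and $\nu=(\psi-\psi')/r$. Until their meeting time $\sigma$, drive $\psi'$ by $\sqrt c(I-2\nu\nu^\top)dB+dG'$. Afterwards let them coincide. By \eqref{large} and It\^o's formula, before $\sigma$,
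\[
dr\le C_1(1+r)\,ds+2\sqrt c\,\nu\cdot dB.
\]
Let $\varphi(r)=r+1-e^{-kr}$, so that $r\le\varphi(r)\le(1+k)r$, and let
\[
q(r)=C_1(1+r)\varphi'(r)+2c\varphi''(r)+1+r.
\]
Fix $k$ so large that $q(0)=C_1(1+k)-2ck^2+1<0$. Since $q$ is continuous and grows at most linearly, $q\le\kappa\varphi$ for some $\kappa>0$. Therefore
\[
e^{\kappa(T-s)}\varphi(r(s))+\int_t^s(1+r(s'))\,ds',
\]
stopped at $\sigma$, is a nonnegative supermartingale. From \eqref{FK} and \eqref{large},
\[
|\hat U(t,\xi)-\hat U(t,\xi')|\le C\,\E\Big[r(T)+\int_t^{\sigma\wedge T}(1+r(s))\,ds\Big]\le Ce^{\kappa T}(1+k)\|\xi-\xi'\|.
\]

\medskip\noindent{\bf Lipschitz bound under (b).} Fix two points $(\xi,v)$ and $(\xi',v')$, and let $t_0>0$. For large $n$, the projection $\pi$ is inactive at these points for all $t\in[t_0,T]$. The inequalities \eqref{mon} are homogeneous of degree two. They therefore hold for $(b^n,F^n,g^n)$, with $\delta\xi$ in place of $\delta\eta$ and with the constant corresponding to $L=\sup|u|+1$.

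For fixed $(\delta\xi,\delta v)$, these inequalities define a closed convex set of values of $(\delta b,\delta F,\delta g)$. So they pass to the limit \eqref{tan}. Using a countable dense set of pairs, we find that the tangent satisfies \eqref{mon} for all pairs, at almost every $t$.

Now start two solutions of \eqref{SDE} at time $t$ from $\xi$ and $\xi'$, with the same noise. Their difference is absolutely continuous. By \eqref{FK} and the Markov property, Lemma \ref{LA3} applies to $X=\psi-\psi'$ and $Y=\hat U(\cdot,\psi)-\hat U(\cdot,\psi')$. It gives $|\hat U(t,\xi)-\hat U(t,\xi')|\le C\|\xi-\xi'\|$.

\medskip\noindent{\bf Existence.} In both cases, $\hat U(\tau,0)$ and the Lipschitz constant of $\hat U(\tau,\cdot)$ are bounded independently of $\tau$. Lemma \ref{LA2}(i) and the Markov property thus extend any solution backward by a time step of fixed length. Starting from $\tau=T$, we reach time zero in finitely many steps.
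\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
{\bf Sufficiency.} Fix $\eps\in(0,1/2]$, let $r=\eps/\sqrt n$, and put
\[
\gamma_n(t)=\sup_{\eta\in\calP}\ n^{-1/2}\jx^{-2}\|D^2U_r(t,\eta)\|.
\]
By \eqref{mol}, $\gamma_n\le C/\eps$. Treating $\|\xi\|\le L$ and $\|\xi\|>L$ separately, we also get
\[
\gamma_n(t)\le C\eps^{-2}\sqrt n\;\omega\big(t,\mu(t),(L+1)/\sqrt n\big)+C\eps^{-1}L^{-2}\qquad\text{for every }L>0.
\]
So $\gamma_n(t)\to0$ at each time of flatness, and $\int_0^T\gamma_n\,dt\to0$. By \eqref{Tay} and \eqref{mol},
\[
\sqrt n\,|R^n[U_r]|\le C\big(\eps+\gamma_n(t)+n^{-1/2}\big)\jx^2,\qquad\sqrt n\,|U_r-U|\le C\eps,
\]
with $C$ independent of $\eps$. Apply Lemma \ref{L1} with $w=\jx^2$, let $n\to\infty$, and then let $\eps\downarrow0$. This proves \eqref{small}. By Rademacher's theorem and \eqref{null}, the hypothesis holds for almost every $\mu_0$.

\medskip\noindent{\bf Necessity.} Take a subsequence with a tangent. By \eqref{exp} and \eqref{small}, the functions
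\[
U^n(t,\xi)=\sqrt n\,\big[U\big(t,\pi(\mu(t)+\xi/\sqrt n)\big)-u(t)\big],
\]
which are uniformly Lipschitz in $\xi$, converge to $\hat U$ locally uniformly on $(0,T]\times\calM$.

Fix $t>0$ and $\xi$. For large $n$, let $m^n$ be the flow in \eqref{MFG} started at time $t$ from $\mu(t)+\xi/\sqrt n$, and put $\phi^n=\sqrt n(m^n-\mu)$. Then
\[
\dot\phi^n=b^n(s,\phi^n,U^n(s,\phi^n)),\qquad U^n(t,\xi)=g^n(\phi^n(T))+\int_t^TF^n(s,\phi^n,U^n(s,\phi^n))\,ds.
\]
The paths $\phi^n$ are uniformly bounded and uniformly Lipschitz. Take a limit point and use Lemma \ref{LA1}. We find that at positive times $\hat U$ also satisfies \eqref{FK}--\eqref{SDE} with $G=0$.

Hence \eqref{int} holds both with and without the term $\calG_s\hat U_\eps$. By subtraction and continuity, $\calG_t\hat U_\eps(t,\cdot)=0$ for every $t>0$. For fixed $t$, the operator $\calG_t$ is elliptic with constant coefficients, and $D\hat U_\eps$ is bounded. Liouville's theorem shows that $\hat U_\eps(t,\cdot)$ is affine, and therefore so is $\hat U(t,\cdot)$.

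It follows that $\sqrt n\,\omega(t,\mu(t),n^{-1/2})\to0$ along the subsequence. Every subsequence has a further one with a tangent, so this holds along the whole sequence. Since $\omega$ is nondecreasing in $r$, the function $U$ is flat at $(t,\mu(t))$.
\end{proof}

\subsection{Fluctuations of the empirical measure}
Set $\psi^n=\sqrt n(\mu^n-\mu)$. We assume throughout this subsection that $\psi^n(0)\Rightarrow\psi_0$. For instance, if the initial positions are independent with law $\mu_0$, then $\psi_0$ is Gaussian. In the limit equations, $\psi_0$ is independent of $G$.

The process $\mu^n$ is a Markov chain on $\calP^n$. It jumps by $e_{yz}/n$ at rate $n\la^n_{yz}(t,\eta)$, where
\[
\la^n_{yz}(t,\eta)=\eta_y\,a^*_z(y,\eta^y,\Delta_yV^n(t,\eta^y)),\qquad\eta^y=(n\eta-e_y)/N=\eta+O(1/n).
\]
The drift of $\psi^n$ is therefore
\[
\beta^n(t,\xi)=\sqrt n\sum_{y\ne z}\big(\la^n_{yz}(t,\eta)-\bar\la_{yz}(t)\big)e_{yz}.
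\]
The following proposition reduces the problem to the convergence of this drift.

\begin{proposition}\label{P2}
Let $\beta:[0,T]\times\calM\to\calM$ be measurable and Lipschitz in $\xi$ uniformly in $t$, with $\beta(\cdot,0)$ bounded. Fix a sequence of values of $n$. Suppose that
\begin{equation}\label{dr}
\int_0^t\beta^n(s,\phi^n(s))\,ds\to\int_0^t\beta(s,\phi(s))\,ds,\qquad t\in[0,T],
\end{equation}
whenever, along a subsequence, c\`adl\`ag paths $\phi^n$ with $\mu+\phi^n/\sqrt n\in\calP^n$ converge uniformly to a continuous path $\phi$. Then $\psi^n\Rightarrow\psi$ along the sequence, where $d\psi=\beta(t,\psi)dt+dG$ and $\psi(0)=\psi_0$.
\end{proposition}

\begin{proof}
By conditioning on $\psi^n(0)$ and using the extended continuous mapping theorem, it suffices to treat deterministic convergent initial values. Write
\[
\psi^n(t)=\psi^n(0)+\int_0^t\beta^n(s,\psi^n(s))\,ds+M^n(t).
\]
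The martingale $M^n$ has jumps of size $\sqrt{2/n}$ and predictable covariation
\[
\int_0^t\sum_{y\ne z}\la^n_{yz}(s,\mu^n(s))e_{yz}e_{yz}^\top\,ds.
\]
The rates are bounded, so $\E\sup_t\|M^n(t)\|^2\le C$. By \eqref{lin}, $|\la^n_{yz}-\bar\la_{yz}|\le C\jx/\sqrt n$ and $\|\beta^n\|\le C\jx$. Gr\"onwall's inequality gives $\E\sup_t\|\psi^n(t)\|^2\le C$.

The covariation of $M^n$ therefore converges in probability to $\int_0^t\Sigma^2ds$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, $M^n\Rightarrow G$. The Lipschitz constants of the paths $\psi^n-M^n$ are tight. So $(\psi^n,M^n)$ is tight, and its limit points have continuous paths. By Skorokhod's representation and \eqref{dr}, every limit point solves the stated equation. This equation has a pathwise unique solution, and the claim follows.
\end{proof}

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\psi^n(0)\Rightarrow\psi_0$.
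\begin{enumerate}
\item[(i)] Suppose that, for almost every $t$, the maps $U(t,\cdot)$ and $b(\cdot,U(t,\cdot))$ are differentiable at $\mu(t)$. This holds for almost every $\mu_0\in\calP$. Let $K(t)$ be the derivative of the second map. Then $\psi^n\Rightarrow\psi$, where
\begin{equation}\label{OU}
d\psi(t)=K(t)\psi(t)\,dt+dG(t),\qquad\psi(0)=\psi_0.
\end{equation}
\item[(ii)] Suppose instead that Assumption \ref{A3} holds. Along any subsequence with tangent $(\hat b,\hat F,\hat g)$ we have $\psi^n\Rightarrow\psi$, where
\[
d\psi(t)=\hat b\big(t,\psi(t),\hat U(t,\psi(t))\big)dt+dG(t),\qquad\psi(0)=\psi_0,
\]
and $\hat U$ solves \eqref{TME}. The laws of $\psi^n$ are relatively compact, and these are all their limit points. If $a^*$, $H$, and $g$ have one-sided directional derivatives, then the whole sequence converges.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The assertion about almost every $\mu_0$ follows from Rademacher's theorem and \eqref{null}. Each vector $K(t)(e_z-\mu(t))$ is a limit of uniformly bounded difference quotients, and $e_{yz}=(e_z-\mu(t))-(e_y-\mu(t))$. So $K$ is bounded and measurable. By \eqref{small} and the Lipschitz continuity of $a^*$ and $U$,
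\[
\beta^n(t,\xi)=\sqrt n\,\big[b(\eta,U(t,\eta))-b(\mu(t),u(t))\big]+o(1)\jx^2,
\]
uniformly on $[0,T]\times\calP^n$. The first term is bounded by $C\|\xi\|$. Evaluated at $\xi=\phi^n(t)\to\phi(t)$, it tends to $K(t)\phi(t)$ for almost every $t$. Dominated convergence gives \eqref{dr}, and Proposition \ref{P2} applies.

(ii) By \eqref{exp} and the Lipschitz continuity of $\hat U$,
\[
V^n(t,\eta^y)=u(t)+n^{-1/2}\big(\hat U(t,\xi)+o(1)\jx^2\big)
\]
uniformly over $t$ and over $\eta\in\calP^n$ with $\eta_y>0$. Hence
\[
\beta^n(t,\xi)=b^n(t,\xi,\hat U(t,\xi))+o(1)\jx^2.
\]
Apply Lemma \ref{LA1} to $b^n-\hat b$ and the paths $(\phi^n,\hat U(\cdot,\phi^n))$. This gives \eqref{dr} with $\beta(t,\xi)=\hat b(t,\xi,\hat U(t,\xi))$, and Proposition \ref{P2} yields the convergence. The remaining assertions follow from the two observations after \eqref{tan}.
\end{proof}

\begin{remark}
In the fluctuation theorem of \cite{BC}, the functions $U(t,\cdot)$ and $a^*$ are differentiable everywhere. By Remark \ref{R1}, part (i) then applies to every $\mu_0$, and expanding $K(t)$ by the product rule turns \eqref{OU} into the equation found there. We make no claim about the limit when both the hypothesis of (i) and Assumption \ref{A3} fail.
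\end{remark}

\section{Sufficient conditions for Theorems \ref{T1}--\ref{T3}}\label{S3}
We now check the assumptions for monotone games. Compared with \cite[Section 3]{BC}, we require no derivatives of the costs, no second derivatives of the Hamiltonian, and no positive lower bound on the rates.

\begin{assumption}\label{A4}\leavevmode
\begin{enumerate}
\item (separation) $f(x,\eta,a)=f_1(x,a)+f_2(x,\eta)$.
\item (convexity) Each $\A_x$ is convex. For some $c>0$, the function $f_1(x,\cdot)-c\|\cdot\|^2$ is continuous and convex on $\A_x$.
\item (Lipschitz continuity) The maps $f_2,g:\calP\to\R^d$ are Lipschitz.
\item (monotonicity) $\delta f_2\cdot\delta\eta\ge0$ and $\delta g\cdot\delta\eta\ge0$ for any two points of $\calP$.
\end{enumerate}
\end{assumption}

This covers quadratic costs with nonnegative or box-constrained rates, as well as games in which some transitions are forbidden.

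\begin{theorem}\label{T4}
Assumption \ref{A4} implies Assumptions \ref{A1} and \ref{A2} and condition \eqref{mon}, for every $T$. Consequently, if $\psi^n(0)\Rightarrow\psi_0$, then the conclusion of Theorem \ref{T3}(i) holds for almost every $\mu_0$. The conclusions of Theorems \ref{T1} and \ref{T3}(ii) hold for every interior $\mu_0$.
\end{theorem}

\begin{proof}
We use the Lasry--Lions argument; see \cite{GMS} for its finite state form. Write $H=H_1(x,p)+f_2(x,\eta)$. By strong convexity, the minimizer $a^*(x,p)$ exists, is unique, and satisfies
\begin{equation}\label{sc}
f_1(x,a)+a\cdot p\ge H_1(x,p)+c\|a-a^*(x,p)\|^2,\qquad a\in\A_x.
\end{equation}
Adding two instances of \eqref{sc} gives $2c\|\delta a^*\|\le\|\delta p\|$. The concave function $H_1(x,\cdot)$ has supergradient $a^*$, so it is locally Lipschitz. Thus Assumption \ref{A1} holds.

\medskip\noindent{\bf Monotonicity.} Given $(\eta,v)$ and $(\eta',v')$, put $p^x=\Delta_xv$ and $a^x=a^*(x,p^x)$, and define $p'^x,a'^x$ in the same way. Then
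\begin{align*}
\Gamma=\delta f_2\cdot\delta\eta&+\sum_x\eta_x\big[H_1(x,p^x)+a^x\cdot(p'^x-p^x)-H_1(x,p'^x)\big]\\
&+\sum_x\eta'_x\big[H_1(x,p'^x)+a'^x\cdot(p^x-p'^x)-H_1(x,p^x)\big].
\end{align*}
By \eqref{sc}, $\Gamma\ge c\sum_x(\eta_x+\eta'_x)\|a^x-a'^x\|^2$. For bounded $v$ and $v'$ we also have
\[
\|\delta b\|\le C\|\delta\eta\|+C\sum_x\eta_x\|a^x-a'^x\|.
\]
Jensen's inequality now gives \eqref{mon}.

\medskip\noindent{\bf The master equation.} Given a continuous path $m$ in $\calP$, solve the backward equation in \eqref{MFG}. Its solution $v$ obeys the bound \eqref{bd}. Then solve the linear forward equation with rates $a^*(x,\Delta_xv)$. This defines a continuous map from $C([t_0,T],\calP)$ into a set of uniformly Lipschitz paths. By Schauder's theorem, \eqref{MFG} has a solution.

Apply Lemma \ref{LA3} to the difference of two solutions. It shows that the solution is unique, and that $U(t_0,\eta):=v(t_0)$ is Lipschitz in $\eta$ uniformly in $t_0$. Uniqueness gives $v(t)=U(t,m(t))$ for $t\ge t_0$. Since $m$ and $v$ are uniformly Lipschitz, $U$ is also Lipschitz in time. If $U$ is differentiable at an interior point $(t_0,\eta)$, then differentiating the last identity at $t_0$ gives $R[U](t_0,\eta)=0$. This proves Assumption \ref{A2}. The final assertions follow from Remark \ref{R1}.
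\end{proof}

\begin{example}[A non-Gaussian limit]\label{E1}
Let $d=2$ and
\[
\A_1=[1,\infty),\qquad\A_2=\{1\},\qquad f(x,\eta,a)=\tfrac12(a-1)^2,\qquad g(x,\eta)=\eta_x.
\]
Assumption \ref{A4} holds, and all rates are at least one. We have
\[
b_1=\eta_2-\eta_1\big(1+(v_1-v_2)^+\big),\qquad F_1=v_2-v_1-\tfrac12\big((v_1-v_2)^+\big)^2,\qquad F_2=v_1-v_2.
\]
For $\mu_0=(\frac12,\frac12)$, the solution of \eqref{MFG} is $\mu\equiv u\equiv(\frac12,\frac12)$. The data have directional derivatives, so the whole sequence has a tangent.

Identify $\calM$ with $\R$ through the first coordinate, and put $\Theta=\hat U_1-\hat U_2$. Then $\hat b=-2\xi-\frac12(v_1-v_2)^+$, $\hat F_1-\hat F_2=-2(v_1-v_2)$, and $\hat g_1-\hat g_2=2\xi$. Theorem \ref{T3}(ii) and \eqref{FK} give
\[
d\psi=\big(-2\psi-\tfrac12\Theta(t,\psi)^+\big)dt+dB,\qquad\Theta(t,\xi)=2e^{-2(T-t)}\E[\psi(T)\mid\psi(t)=\xi],
\]
with $B$ a standard Brownian motion. The transition laws of $\psi$ have full support, $\Theta$ is continuous, and $\Theta(T,\xi)=2\xi$. Hence, for $t<T$,
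\[
\Theta(t,0)=-e^{-2(T-t)}\int_t^Te^{-2(T-s)}\E[\Theta(s,\psi(s))^+\mid\psi(t)=0]\,ds<0.
\]
We draw three conclusions.

First, along odd $n$ we have $\sqrt n(V^n_1-V^n_2)(t,\mu_0)\to\Theta(t,0)\ne0$, whereas $U_1(t,\mu_0)=U_2(t,\mu_0)$. So the order $n^{-1/2}$ in Proposition \ref{P1} is attained, and the $O(n^{-1})$ estimate of \cite{BC,CP} does not extend to this game.

Second, $\psi$ is not a Gaussian process, whatever $\psi_0$ is. If it were, then $\E[\psi(t+h)\mid\psi(t)=\xi]$ would be affine in $\xi$ for $0<t<t+h\le T$. Differentiating at $h=0$, the drift would be affine. Then $\Theta(t,\cdot)^+$ would be affine and nonnegative, hence constant. This is impossible for $t$ near $T$.

Third, for $t<T$ near $T$, the function $\Theta(t,\cdot)^+$ vanishes near the origin but not identically. The drift of $\psi$ is therefore not positively homogeneous. In particular, it is not a directional derivative of $b(\cdot,U(t,\cdot))$ at $\mu_0$.
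\end{example}

\begin{example}[A continuum of limit laws]\label{E2}
In Example \ref{E1}, replace the terminal cost by
\[
g(x,\eta)=\varphi(\eta_x-\tfrac12),\qquad\varphi(h)=h\big(2+\sin\log\log(e/|h|)\big),\qquad\varphi(0)=0.
\]
For $0<|h|\le\frac12$ we have $|\varphi'(h)-2|\le\sqrt2$, so Assumption \ref{A4} still holds. Now $u\equiv0$, while $\mu$, $\hat b$, and $\hat F$ are unchanged.

For every $k\in[1,3]$ there is a subsequence along which $2+\sin\log\log\sqrt n\to k$. Along it, $\hat g$ is $k$ times the identity. The drift of the corresponding limit is continuous and equals $-2\xi-k\xi^+$ at time $T$. Since $\psi(t)$ has full support for $t>0$, the law of $\psi$ determines this drift. Different values of $k$ thus give different laws, and $\psi^n$ does not converge.
\end{example}

\appendix
\section{Technical lemmas}

\begin{lemma}\label{LA1}
Let $h^n(t,\zeta)$ be measurable, vanish at $\zeta=0$, and be Lipschitz in $\zeta$ on bounded sets, uniformly in $(n,t)$. Suppose that $\int_0^th^n(s,\zeta)ds\to0$ for all $t$ and $\zeta$. Let $\kappa$ be a continuous matrix-valued function on $[\tau,T]$, and let measurable paths $\zeta^n$ converge uniformly to a continuous path. Then
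\[
\int_\tau^t\kappa(s)h^n(s,\zeta^n(s))\,ds\to0\qquad\text{uniformly in }t\in[\tau,T].
\]
\end{lemma}

\begin{proof}
Approximate $\kappa$ and the limit path uniformly within $\eps$ by step functions. Substituting them changes the integral by $O(\eps)+o(1)$. After the substitution, the integral tends to zero by hypothesis. The convergence is uniform because the integrals are uniformly Lipschitz in $t$.
\end{proof}

The first part of the next lemma adapts \cite[Theorem 2.4]{BLL} to time-dependent coefficients. The proof uses no nondegeneracy, and it remains valid with $G=0$ and $\calG=0$.

\begin{lemma}\label{LA2}
Let $(\hat b,\hat F,\hat g)$ be a tangent.
\begin{enumerate}
\item[(i)] For each $L$ there is $s_0>0$ with the following property. If $h:\calM\to\R^d$ is $L$-Lipschitz and $\|h(0)\|\le L$, then \eqref{TME} with terminal value $h$ at time $\tau$ has a solution on $[(\tau-s_0)^+,\tau]$.
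\item[(ii)] Let $\hat U$ be a solution on $[\tau,T]$. Let $\hat U_\eps=\hat U*\chi_\eps$, where $\chi_\eps$ is a standard mollifier on $\calM$, and put $J=D\hat U\,\hat b(t,\xi,\hat U)+\hat F(t,\xi,\hat U)$. Then
\begin{equation}\label{int}
\hat U_\eps(t,\xi)=\hat U_\eps(T,\xi)+\int_t^T\big(\calG_s\hat U_\eps+J*\chi_\eps\big)(s,\xi)\,ds,
\end{equation}
and \eqref{app} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\Lambda=L+1$. Consider the continuous functions $Z$ that are $\Lambda$-Lipschitz in $\xi$ and satisfy $\|Z(t,0)\|\le\Lambda$. They form a complete metric space under $\|Z\|_*=\sup\|Z\|/\jx$. Let $\mathcal TZ$ be the right-hand side of \eqref{FK}, with $(Z,h,\tau)$ in place of $(\hat U,\hat g,T)$ both there and in \eqref{SDE}. It is continuous. Gr\"onwall's inequality gives, for $s_0\le1$ and with $C$ depending on $\Lambda$,
\[
\operatorname{Lip}_\xi(\mathcal TZ)\le(L+Cs_0)e^{Cs_0},\qquad\|\mathcal TZ(t,0)\|\le L+C\sqrt{s_0},\qquad\E\langle\psi(s)\rangle\le C\jx.
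\]
The processes associated with $Z$ and $Z'$, driven by the same noise, therefore satisfy $\E\|\delta\psi(s)\|\le Cs_0\|Z-Z'\|_*\jx$. Hence $\|\mathcal TZ-\mathcal TZ'\|_*\le Cs_0\|Z-Z'\|_*$. For small $s_0$, the map $\mathcal T$ is a contraction of this space into itself.

(ii) Regard $\beta=\hat b(t,\xi,\hat U)$ and $\ell=\hat F(t,\xi,\hat U)$ as given functions of $(t,\xi)$, extended by zero in time. Mollify $\beta,\ell,\hat g$ in all their variables to obtain $\beta_k,\ell_k,g_k$. These are Lipschitz in $\xi$ uniformly in $(k,t)$. Also, $g_k\to\hat g$ uniformly, and
\[
\int_\tau^T\sup_\xi\jx^{-2}\big(\|\beta_k-\beta\|+\|\ell_k-\ell\|\big)dt\to0.
\]
The Feynman--Kac formula with these coefficients defines classical solutions $Z_k$ of
\[
\partial_tZ_k+\calG_tZ_k+DZ_k\,\beta_k+\ell_k=0,\qquad Z_k(T,\cdot)=g_k.
\]
By Gr\"onwall's inequality, the $Z_k$ are uniformly Lipschitz in $\xi$ and converge locally uniformly to $\hat U$. Thus $DZ_k(t,\cdot)\to D\hat U(t,\cdot)$ weakly-$*$ for every $t$. Convolve the equation with $\chi_\eps$, integrate in time, and let $k\to\infty$. This gives \eqref{int}.

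On the ball of radius $\eps$ around $\xi$, the functions $\beta$ and $\ell$ differ by $O(\eps)$ from $\hat b(t,\xi,\hat U_\eps(t,\xi))$ and $\hat F(t,\xi,\hat U_\eps(t,\xi))$. Since $D\hat U$ is bounded, \eqref{app} follows.
\end{proof}

\begin{lemma}\label{LA3}
Let $X,Y,P,Q$ be square integrable $\R^d$-valued processes on $[t,T]$, progressively measurable for a filtration $(\mathcal F_s)$, with $X_t$ and $Y_t$ deterministic. Suppose that
\[
X_s=X_t+\int_t^sP_r\,dr,\qquad Y_s=\E\Big[Y_T+\int_s^TQ_r\,dr\,\Big|\,\mathcal F_s\Big].
\]
Suppose also that $X_T\cdot Y_T\ge0$, that $\|Y_T\|\le L\|X_T\|$, and that almost everywhere
\[
\Gamma:=Q\cdot X-P\cdot Y\ge0,\qquad\|P\|^2\le L(\|X\|^2+\Gamma),\qquad\|Q\|\le L(\|X\|+\|Y\|).
\]
Then $\sup_s\E(\|X_s\|^2+\|Y_s\|^2)\le C\|X_t\|^2$, where $C$ depends only on $L$ and $T$.
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\E\int_t^T\Gamma_s\,ds=X_t\cdot Y_t-\E[X_T\cdot Y_T]\le\|X_t\|\,\|Y_t\|.
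\]
Put $S=\sup_s\E\|X_s\|^2$. Gr\"onwall's inequality for the forward equation gives $S\le C(\|X_t\|^2+\|X_t\|\|Y_t\|)$. For the backward equation it gives $\sup_s\E\|Y_s\|^2\le CS$. Thus $S\le C(\|X_t\|^2+\|X_t\|\sqrt S)$, and the claim follows.
\end{proof}

\end{document}
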